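\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{Optimal Online Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal competitive ratio for online matrix factorization, where the rows of a matrix with $N$ columns arrive one at a time and the benchmark is the factorization norm $\gamma_2$. The ratio is $\Theta(\sqrt{\log N})$. It is attained by a deterministic algorithm that knows nothing about the matrix in advance, and it cannot be improved by randomization, even on Boolean matrices. This closes, from both sides, the gap between the polylogarithmic upper bound of \cite{NTU26} and the $\Omega(\sqrt{\log N}/\log\log N)$ lower bound of \cite{NT26}.

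As a consequence, a fixed but unknown stream of $m$ counting queries can be answered with differential privacy, with error of order $\gamma_2\sqrt{\log N}$ on each query and $\gamma_2\sqrt{\log N\log m}$ on the worst query. We show that no private online mechanism improves on either bound in general.
\end{abstract}

\section{Introduction}

In private query release, a dataset over a universe of $N$ elements is represented by its histogram $x$, and an analyst asks for the statistics $\ip{q_1}{x},\ldots,\ip{q_m}{x}$. Let $Q$ be the matrix with rows $q_t$. If $Q$ is known beforehand, one may write $Q=LR$, add Gaussian noise to $Rx$, and multiply by $L$ \cite{LHRMM10}. Privacy is then governed by the longest column of $R$, and accuracy by the longest row of $L$. The best error obtainable in this way is proportional to
\begin{align}
\label{eq:gamma}
\gamma_2(Q)=\min\left\{\|L\|_{\row}\,\|R\|_{\col} ~:~ LR=Q\right\},
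\end{align}
where $\|\cdot\|_{\row}$ and $\|\cdot\|_{\col}$ denote the largest Euclidean norm of a row and of a column. On large datasets this error is nearly optimal among all private mechanisms \cite{ENU20}. Queries, however, often have to be answered before the later ones are known. Noisy measurements cannot be taken back, so $R$ can only grow by new rows. How much does this restriction cost?

Online mechanisms such as private multiplicative weights \cite{HR10} have error that grows with the size of the dataset, and online queries are known to be harder than offline ones \cite{BSU17}. The question of competing with \eqref{eq:gamma} on every sequence was taken up by Nikolov, Tang and Ullman \cite{NTU26}, who gave an online factorization algorithm with a polylogarithmic competitive ratio and applied it to privacy and to discrepancy minimization. Nikolov and Tang \cite{NT26}, in a paper on adaptively chosen queries, showed that deterministic online factorization must lose a factor $\Omega(\sqrt{\log N}/\log\log N)$, and proved a lower bound of about the same order for private mechanisms. The optimal ratio was left undetermined. The present paper shows that it is $\Theta(\sqrt{\log N})$.

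The difficulty in the upper bound is the maximum over columns. For the \emph{average} squared column norm, \cite{NTU26} gives a constant-competitive algorithm based on the monotonicity of the matrix square root. The passage from the average to the maximum is then made through several reductions, each of which costs a factor $O(\log N)$. In online load balancing, the same passage is made with exponential weights \cite{AAFPW97}. That method does not apply directly here: a measurement made for one query is reused by later queries, and the best set of measurements changes whenever the weights do.

Our main observation is that it changes in a harmless direction. The solution of the weighted problem is a matrix geometric mean, which increases with the weights of the rows and \emph{decreases} with the weights of the columns. Hence, when column weights are raised, everything that the new solution requires has already been measured. A single dual potential, in the spirit of online primal--dual analysis \cite{BN09}, then pays for the whole run.

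For the lower bound, we reveal a hidden element of the universe one coordinate at a time. At each step we ask a block of parity queries whose rank halves with every further coordinate that is revealed. An online algorithm pays in full for each block, while the offline costs form a geometric series. The same construction, combined with a correlation test, gives matching lower bounds for arbitrary private mechanisms.

\section{Background}

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. We write $\preceq$ for the positive semidefinite order, $X^+$ for the pseudoinverse, and $Q_t$ for the matrix with rows $q_1,\ldots,q_t\in\reals^N$.

\begin{definition}[\cite{NTU26}]
An \emph{online factorization algorithm} starts from an empty matrix $R_0$. On round $t$ it receives $q_t$, forms $R_t$ by appending finitely many rows to $R_{t-1}$, and outputs a vector $\ell_t$ with $R_t^\top\ell_t=q_t$. Its cost is
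$$\Cost_t=\max_{s\le t}\|\ell_s\|\cdot\|R_t\|_{\col}.$$
\end{definition}

We pad the vectors $\ell_t$ with zeros as needed, so that $R_m^\top\ell_t=q_t$ for $m\geq t$. In particular, $\Cost_t\ge\gamma_2(Q_t)$. The competitive ratio is the worst-case ratio of the two sides.

It is convenient to work with $X=R^\top R$, whose diagonal entries are the squared column norms of $R$. For any vector $q$,
\begin{align}
\label{eq:equiv}
q=R^\top\ell \text{ for some } \|\ell\|\le1
\quad\Longleftrightarrow\quad X\succeq qq^\top
\quad\Longleftrightarrow\quad q\in\range(X) \text{ and } q^\top X^+q\le1 .
\end{align}
Thus $\gamma_2(Q)^2$ is the least value of $\max_iX_{ii}$ subject to $X\succeq q_tq_t^\top$ for all $t$. Moreover, any sequence
\begin{align}
\label{eq:chain}
0=X_0\preceq X_1\preceq X_2\preceq\cdots,\qquad X_t\succeq q_tq_t^\top,
\end{align}
computed online gives an online factorization with $\|\ell_t\|\le1$ and $R_t^\top R_t=X_t$: on round $t$, append the $N$ rows of $(X_t-X_{t-1})^{1/2}$.

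We use the following standard facts (see e.g.\ \cite{MNT20}). The function $\gamma_2$ is a norm. It dominates the absolute value of every entry, and it does not increase on passing to a submatrix or on repeating or negating rows or columns. For a block-diagonal matrix it is the maximum over the blocks, and $\gamma_2(Q\otimes Q')\le\gamma_2(Q)\gamma_2(Q')$. A matrix with entries in $[-1,1]$ has $\gamma_2\le\sqrt k$ if it has at most $k$ columns, or at most $k$ distinct rows up to sign.

Let us turn to privacy. A dataset is a vector $x\in\mathbb{Z}_{\ge0}^N$ of size $\|x\|_1$, and two datasets are neighbors if $\|x-x'\|_1=1$. A \emph{counting query} is a vector in $\{0,1\}^N$. An \emph{online mechanism} holds $x$ and returns an answer $y_t$ to $q_t$ before seeing $q_{t+1}$. Its error is $\err_t=y_t-\ip{q_t}{x}$. In all statements about mechanisms, the sequence of queries is fixed in advance but unknown to the mechanism.

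\begin{definition}
An online mechanism is \emph{$\rho$-zCDP} \cite{BS16} if, for every sequence of queries and every pair of neighbors, the two laws of the answers have R\'enyi divergence of order $\alpha$ at most $\rho\alpha$ for all $\alpha>1$. It is \emph{$\tau$-stable} if the two laws are within total variation distance $\tau$.
\end{definition}

Stability is a weak requirement. An $(\varepsilon,\delta)$-differentially private mechanism is $(\varepsilon+\delta)$-stable, and a $\rho$-zCDP mechanism is $\sqrt{\rho/2}$-stable by Pinsker's inequality. We also recall from \cite{BS16} that adding independent $\mathcal{N}(0,\sigma^2)$ noise to the coordinates of $Rx$ is $\|R\|_{\col}^2/(2\sigma^2)$-zCDP, and that zCDP is preserved by post-processing.

\section{Main Results}

The four theorems below are deduced from Lemmas~\ref{lem:budget}, \ref{lem:offline}, \ref{lem:online} and \ref{lem:mechanism}. Throughout, $c$ and $C$ denote positive absolute constants, which we have not tried to optimize.

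\begin{theorem}
\label{thm:upper}
There is a deterministic online factorization algorithm such that, for every sequence $q_1,q_2,\ldots\in\reals^N$ and every $t$,
$$\|\ell_t\|\le1\qquad\text{and}\qquad\|R_t\|_{\col}\le\sqrt{18\log(3N)}\;\gamma_2(Q_t).$$
The rows appended on round $t$ lie in the span of $q_1,\ldots,q_t$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $N$ be sufficiently large. For every randomized online factorization algorithm, there is a nonzero matrix $Q\in\{0,1\}^{m\times N}$ with $m\le(\log_2N)^2$ on which
$$\En\,\Cost_m\ge c\sqrt{\log N}\;\gamma_2(Q).$$
\end{theorem}

The mechanism in the next theorem needs no bound on the number of queries or on their factorization norm.

\begin{theorem}
\label{thm:private}
For every $\rho>0$ there is a $\rho$-zCDP online mechanism for counting queries such that, for all datasets and all sequences of queries:
\begin{itemize}
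\item For every $t$, the error $\err_t$ is a centered Gaussian with variance at most $10\,\gamma_2(Q_t)^2\log(3N)/\rho$.
\item For every $m$, ~$\En\max_{t\le m}|\err_t|\le\gamma_2(Q_m)\sqrt{20\log(3N)\log(2m)/\rho}$.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{thm:private_lower}
Let $N$ be sufficiently large, let $0<\tau\le1/2$, and consider any $\tau$-stable online mechanism.
\begin{itemize}
\item There are a nonzero matrix $Q$ of at most $(\log_2N)^2$ counting queries and a dataset of size at most $4N/\tau$ for which
$$\max_t\En|\err_t|\ge c\,\gamma_2(Q)\sqrt{\log N}/\tau .$$
\item Whenever $(\log_2N)^4\le m\le2^{\sqrt N}$, there are a nonzero matrix $Q$ of at most $m$ counting queries and a dataset of size at most $4N/\tau$ for which
$$\En\max_t|\err_t|\ge c\,\gamma_2(Q)\sqrt{\log N\log m}/\tau .$$
\end{itemize}
\end{theorem}

\begin{remark}
Taking $\tau=\sqrt{\rho/2}$ shows that both bounds of Theorem~\ref{thm:private} are tight for $\rho\le1/2$, including their dependence on $\rho$. Tightness is meant in the worst case over queries and datasets. Better accuracy may be possible for particular sequences or for small datasets.
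\end{remark}

\begin{remark}
The algorithm of Theorem~\ref{thm:upper} is deterministic, so its guarantee also holds when the rows are chosen adaptively. The accuracy claim of Theorem~\ref{thm:private} uses the independence of the queries from the noise. We make no claim about accuracy against an adaptive analyst, which is the subject of \cite{NT26}.
\end{remark}

We now derive the theorems from the lemmas. Once $Q_t\neq0$, let $g_t$ be the smallest number of the form $2^k$, $k\in\mathbb{Z}$, that is at least $\gamma_2(Q_t)^2$. It is known on round $t$, it is nondecreasing, and $g_t<2\gamma_2(Q_t)^2$. A \emph{phase} is a maximal interval of rounds on which $g_t$ is constant. While $Q_t=0$, we append nothing and output zero.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
In each phase, run a new copy of the algorithm of Lemma~\ref{lem:budget}, with the uniform prior and with budget $g$ equal to the value of $g_t$ in that phase. The lemma applies because the rows of a phase form a submatrix with $\gamma_2^2\le g$. The diagonal entries of the matrix kept by this copy are at most
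$$g\,\frac{\log(9N/4)}{\log(5/4)}\le 4.5\,g\log(3N).$$
Let $X_t$ be the sum of the matrices of all copies started so far. It satisfies \eqref{eq:chain}, and its range lies in the span of $q_1,\ldots,q_t$. The budgets used so far sum to at most $2g_t\le4\gamma_2(Q_t)^2$. Hence $(X_t)_{ii}\le18\log(3N)\gamma_2(Q_t)^2$ for all $i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Take $J=\lfloor\frac18\log_2N\rfloor$ in the construction of Section~\ref{sec:lower}, and pad the matrices $Q^\omega$ with zero columns. They have $2Jr\le4J^2\le(\log_2N)^2$ rows. By Lemma~\ref{lem:online}, some $\omega$ has expected cost at least $\sqrt{rJ}/2$. By Lemma~\ref{lem:offline}, this is at least $\gamma_2(Q^\omega)\sqrt J/6$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:private}}]
A nonzero Boolean matrix with $N$ columns has $1\le\gamma_2^2\le N$, so there are at most $K=\log_2N+2$ phases. Dividing the privacy budget evenly among them would lose a factor $\sqrt K$. We avoid this by carrying the column weights from one phase to the next.

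We factorize the normalized queries $q_t/\sqrt{g_t}$. In each phase, run the algorithm of Lemma~\ref{lem:budget} with budget $1$ and prior $\pi_i\propto(5/4)^{\bar X_{ii}}$, where $\bar X$ is the sum of the matrices from the earlier phases. By the lemma, the matrix $X$ of the current phase always satisfies
$$\sum_i(5/4)^{\bar X_{ii}+X_{ii}}\le\frac94\sum_i(5/4)^{\bar X_{ii}} .$$
The sum on the left therefore never exceeds $N(9/4)^K$. We obtain an online factorization with $R_t^\top\ell_t=q_t/\sqrt{g_t}$, $\|\ell_t\|\le1$, and
$$\|R_t\|_{\col}^2\le\frac{\log N+K\log(9/4)}{\log(5/4)}\le10\log(3N).$$
For each appended row, draw an independent $\mathcal{N}(0,5\log(3N)/\rho)$ variable. Let $\zeta_t$ be the vector of all variables drawn up to round $t$, and answer
$$y_t=\sqrt{g_t}\,\ip{\ell_t}{R_tx+\zeta_t}.$$
The first $m$ answers are a function of $R_mx+\zeta_m$, which is $\rho$-zCDP. The error $\err_t=\sqrt{g_t}\ip{\ell_t}{\zeta_t}$ is a centered Gaussian with variance at most $5g_t\log(3N)/\rho$, which proves the first claim. The second follows because $m$ centered Gaussians of variance at most $\sigma^2$ have expected maximum absolute value at most $\sigma\sqrt{2\log(2m)}$.
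\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:private_lower}}]
Let $J=\lfloor\frac18\log_2N\rfloor$. Apply Lemma~\ref{lem:mechanism} with $s=1$ for the first claim and with $s=\lfloor\frac12\log_2m\rfloor$ for the second. In both cases $s\,16^J\le N$, and we pad with zero columns. The matrix $Q=Q^\omega\otimes M_s$ has at most $4J^2(2^s-1)$ rows, which is within the stated limit. By Lemma~\ref{lem:offline}, $\gamma_2(Q)\le3\sqrt{rs}$. Lemma~\ref{lem:mechanism} thus gives a group of queries with
$$\En\,\Err_{j,S}\ge2^{-13}s\sqrt{rJ}/\tau\ge c\,\gamma_2(Q)\sqrt{sJ}/\tau .$$
This proves the second claim. When $s=1$ the group has two queries, so one of them has expected absolute error at least half of this amount.
\end{proof}

\subsection{The Dual Potential and Monotone Reweighting}

Let $P\succ0$ be a diagonal matrix of column weights, and let $A\succeq0$. Define
$$G(P,A)=P^{-1/2}\left(P^{1/2}AP^{1/2}\right)^{1/2}P^{-1/2},\qquad F(P,A)=\tr\big(P\,G(P,A)\big).$$
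The matrix $G(P,A)$ is the geometric mean of $P^{-1}$ and $A$ \cite{PW75,Ando79}. The following properties are classical. We include a proof since we need them for singular $A$.

\begin{lemma}
\label{lem:mean}
Write $G=G(P,A)$.
\begin{enumerate}
\item[(a)] $GPG=A$ and $\range(G)=\range(A)$.
\item[(b)] $G$ is nondecreasing in $A$ and nonincreasing in $P$, while $F$ is nondecreasing in $P$.
\item[(c)] If $Z\succeq0$ and $\range(A)\subseteq\range(Z)$, then $2F(P,A)\le\tr(PZ)+\tr(Z^+A)$. Equality holds for $Z=G$.
\item[(d)] $F(P,A+vv^\top)\le F(P,A)+\sqrt{v^\top Pv}$ for every $v\in\reals^N$.
\end{enumerate}
\end{lemma}

Given nonnegative weights $w=(w_t)$ on the rows of $Q$, put $A_w=\sum_tw_tq_tq_t^\top$. By part (c), $G(P,A_w)$ best balances the weighted squared column norms of $R$ against the weighted squared row norms of $L$. We use it as a target that the algorithm's matrix $X$ must dominate. Raising $w_t$ moves the target up, until it dominates $q_tq_t^\top$. The algorithm pays for this movement, and we charge the payment to the potential
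\begin{align}
\label{eq:potential}
\Phi(P,w)=2F(P,A_w)-\frac12\sum_tw_t .
\end{align}
The subtracted term is large enough to keep $\Phi$ bounded uniformly in $w$. It is also small enough that $\Phi$ grows at least as fast as the payments, as long as the current constraint is violated.

\begin{lemma}
\label{lem:potential}
The potential is nondecreasing in $P$ and satisfies
\begin{align}
\label{eq:pot_upper}
\Phi(P,w)\le2\gamma_2(Q)^2\tr P .
\end{align}
Let $w'$ be obtained from $w$ by adding $\delta>0$ to $w_t$, and let $\Delta=G(P,A_{w'})-G(P,A_w)$. Then $\Delta\succeq0$ and
\begin{align}
\label{eq:pot_any}
\tr(P\Delta)\le\Phi(P,w')-\Phi(P,w)+\delta/2 .
\end{align}
If in addition $G(P,A_{w'})\not\succeq q_tq_t^\top$, then
\begin{align}
\label{eq:pot_violated}
\delta/2\le\tr(P\Delta)\le\Phi(P,w')-\Phi(P,w).
\end{align}
\end{lemma}

Raising $P$ lowers the target and raises the potential, so it harms neither feasibility nor the accounting. We may therefore let the column weights grow exponentially with the diagonal of $X$. The resulting procedure, stated in Section~\ref{sec:algorithm}, has the following guarantee.

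\begin{lemma}
\label{lem:budget}
Fix a budget $g>0$ and a probability vector $\pi\in\reals^N$ with positive entries. As long as $\gamma_2(Q_t)^2\le g$, the algorithm of Section~\ref{sec:algorithm} produces matrices that satisfy \eqref{eq:chain}, have $\range(X_t)\subseteq\mathrm{span}(q_1,\ldots,q_t)$, and obey
$$\sum_{i=1}^N\pi_i\,(5/4)^{(X_t)_{ii}/g}\le\frac94 .$$
It makes at most $31t^2/\pi_{\min}^2$ updates in the first $t$ rounds, where $\pi_{\min}=\min_i\pi_i$.
\end{lemma}

\begin{remark}
Let us compare this with the approach of \cite{NTU26}. If $P$ is held at the identity, the target is the matrix square root $A_w^{1/2}$, and Lemma~\ref{lem:potential} gives a constant ratio for the average squared column norm, a result already proved there. The reductions of \cite{NTU26} then extend the average-case algorithm to handle insertions and deletions of columns, at a logarithmic cost each. Monotonicity in $P$ makes these reductions unnecessary. It also gives a tail bound: the columns with squared norm above $\lambda g$ have $\pi$-measure at most $\frac94(4/5)^\lambda$.
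\end{remark}

\section{Further Examples}

We record two more consequences of Theorem~\ref{thm:upper}.

\begin{example}[Infinite universes]
Suppose that the queries come from a known family $\mathcal{Q}$ of Boolean functions on an arbitrary universe $\U$. Let $d$ be the Littlestone dimension \cite{Littlestone88} of the class $\{q\mapsto q(u):u\in\U\}$ of functions on $\mathcal{Q}$. For a known horizon $m\ge d\ge1$, the competitive ratio is at most
$$C\sqrt{d\log(em/d)},$$
whatever the size of $\U$.

To see this, we use the experts of \cite{BPS09}, one for each set $I\subseteq[m]$ with $|I|\le d$. There are at most $(em/d)^d$ of them. Expert $I$ keeps the set of elements of $\U$ that agree with its past labels. On round $t$, the query $q_t$ splits this set in two, and the default label is that of the part with larger Littlestone dimension (the empty set has dimension $-1$, and ties go to $0$). The expert outputs the other label if $t\in I$ and the other part is nonempty. Otherwise it outputs the default.

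The labels of each expert form a column of $Q_t$. Conversely, each departure from the default lowers the dimension, so every $u\in\U$ agrees with some expert on the first $t$ rounds. The matrix of the experts' labels thus has the same distinct columns as $Q_t$, and the same $\gamma_2$. Apply Theorem~\ref{thm:upper} to this matrix. Each row appended on round $t$ is a linear combination of its first $t$ rows, and we append the same combination of $q_1,\ldots,q_t$ as a function on $\U$. The column of any $u$ in the resulting $R_t$ equals that of an expert agreeing with $u$ up to round $t$. This is an online factorization of $Q$ with the claimed cost.
\end{example}

\begin{example}[Online discrepancy]
Vectors $q_1,\ldots,q_m\in\reals^N$ are fixed in advance, with $m$ known, and each must receive a sign $\epsilon_t$ on arrival. Following \cite{NTU26}, we balance the vectors $\ell_t\in\reals^{Nm}$ instead. By \cite{KRR24}, for any fixed sequence of vectors of Euclidean norm at most one, an online algorithm can choose random signs so that every prefix sum is $C$-subgaussian in every unit direction. The $i$-th coordinate of $\sum_{s\le t}\epsilon_sq_s$ is the inner product of $\sum_{s\le t}\epsilon_s\ell_s$ with the $i$-th column of $R_m$, and this column is not random. A union bound over $i$ and $t$ gives
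$$\En\max_{t\le m}\Big\|\sum_{s\le t}\epsilon_sq_s\Big\|_\infty\le C\,\gamma_2(Q_m)\sqrt{\log(3N)\log(2Nm)} .$$
\end{example}

\section{Lower Bounds}
\label{sec:lower}

All the lower bounds use one family of matrices. Fix an integer $J\ge16$, and put $\kappa=\lceil\log_2J\rceil$ and $r=2^\kappa$, so that $J\le r<2J$. The universe is $\U=(\{\pm1\}^2)^{2J}$, of size $16^J$. We write its elements as $u=(u_1,\ldots,u_{2J})$ with $u_i=(a_i(u),b_i(u))$, and we write $u_{<j}$ for $(u_1,\ldots,u_{j-1})$. For $j\in[J]$ and $S\subseteq\{j,\ldots,j+\kappa-1\}$, let
$$\chi_{j,S}(u)=b_j(u)\prod_{i\in S}a_i(u).$$
There are $rJ$ such pairs $(j,S)$.

\begin{definition}
For $\omega\in\U$, let $\U_j=\{u:u_{<j}=\omega_{<j}\}$ and $h_{j,S}=\chi_{j,S}\one_{\U_j}$. The matrix $Q^\omega$ has the $2rJ$ Boolean rows
$$q^{\pm}_{j,S}=\tfrac12\left(\one_{\U_j}\pm h_{j,S}\right).$$
They are presented in increasing order of the \emph{level} $j$, and in a fixed order within each level.
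\end{definition}

Two properties drive the proofs. The rows of levels up to $j$ depend on $\omega$ only through $\omega_{<j}$. Yet $q^+_{j,S}-q^-_{j,S}=h_{j,S}$ takes the value $\chi_{j,S}(\omega)$ in column $\omega$, and this sign is still unknown at level $j$.

\begin{lemma}
\label{lem:offline}
For every $\omega\in\U$, ~$\gamma_2(Q^\omega)\le3\sqrt r$.
\end{lemma}

\begin{lemma}
\label{lem:online}
If $\omega$ is uniform on $\U$, every randomized online factorization algorithm has expected cost at least $\sqrt{rJ}/2$ on $Q^\omega$.
\end{lemma}

Queries that gradually reveal a prefix were used in \cite{BSU17} to separate online from offline privacy. If we kept only $S=\emptyset$, the online cost would be of order $\sqrt J$, but the offline matrix would be triangular, with $\gamma_2$ of order $\log J$. That gives the order $\sqrt{\log N}/\log\log N$ of \cite{NT26}. The parities multiply the online cost by $\sqrt r$ while leaving the triangular part as it is.

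For private mechanisms we use $s$ copies of the universe. Let $M_s$ be the matrix whose rows are the indicators $\one_B$ of the nonempty sets $B\subseteq[s]$, and note that $\gamma_2(M_s)\le\sqrt s$. The rows $q^\pm_{j,S}\otimes\one_B$ of $Q^\omega\otimes M_s$ are counting queries on $\U\times[s]$, again presented by level. Let $\Err_{j,S}$ be the largest absolute error in the group of queries with index $(j,S)$.

\begin{lemma}
\label{lem:mechanism}
Let $s\ge1$ and $0<\tau\le1/2$. For every $\tau$-stable online mechanism, there are $\omega\in\U$, a dataset on $\U\times[s]$ with all entries at most $4/\tau$, and a pair $(j,S)$ such that, on the queries $Q^\omega\otimes M_s$,
$$\En\,\Err_{j,S}\ge2^{-13}\,s\sqrt{rJ}/\tau .$$
\end{lemma}

The proof combines the construction with three known tools: reconstruction from subset sums \cite{DN03}, a clipped correlation test as in tracing attacks \cite{DSSUV15}, and averaging over a large box of datasets \cite{BDKT12,ENU20}.

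\section{The Algorithm}
\label{sec:algorithm}

We now state the procedure behind Lemma~\ref{lem:budget}. Its inputs are a budget $g$ and a prior $\pi$. For a matrix $X$, let $P(X)$ be the diagonal matrix with entries $\pi_i(5/4)^{X_{ii}/g}$. Start from $X=0$ and $A=0$, and on round $t$ proceed as follows.

\begin{enumerate}
\item Receive $q_t$ and set $\delta_t=g\,\pi_{\min}^2/(3t^2)$.
\item While $X\not\succeq q_tq_t^\top$, make the following \emph{update}, in the order written:
\begin{align*}
P&\leftarrow P(X),\\
X&\leftarrow X+G\big(P,A+\delta_tq_tq_t^\top\big)-G(P,A),\\
A&\leftarrow A+\delta_tq_tq_t^\top .
\end{align*}
\item Set $X_t=X$, append the rows of $(X_t-X_{t-1})^{1/2}$ to $R_{t-1}$, and output $\ell_t=R_tX_t^+q_t$.
\end{enumerate}

We work in exact real arithmetic. An update takes a constant number of products and eigendecompositions of $N\times N$ matrices. Over $m$ rounds, the algorithm of Theorem~\ref{thm:upper} makes at most $31N^2m^2$ updates, and it evaluates $\gamma_2(Q_t)$, a semidefinite program, once per round. In Theorem~\ref{thm:private} the priors satisfy $1/\pi_{\min}\le N(9/4)^K$ with $K=\log_2N+2$, so the number of updates is again polynomial in $N$ and $m$.

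\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mean}}]
Let $\|\cdot\|_*$ and $\|\cdot\|_F$ denote the trace and Frobenius norms. For any matrix $B$ with $B^\top B=A$,
\begin{align}
\label{eq:trace_norm}
F(P,A)=\tr\big[(P^{1/2}AP^{1/2})^{1/2}\big]=\|BP^{1/2}\|_*=\tr\big[(BPB^\top)^{1/2}\big].
\end{align}

(a) The identity $GPG=A$ follows by multiplying out. The matrix $(P^{1/2}AP^{1/2})^{1/2}$ has range $P^{1/2}\range(A)$, so $G$ has the same range as $A$.

(b) The square root is monotone in the order $\preceq$. This gives the monotonicity of $G$ in $A$ and, by the last expression in \eqref{eq:trace_norm}, that of $F$ in $P$.

For the dependence of $G$ on $P$, suppose first that $A\succ0$. The equation $YPY=A$ is equivalent to $(P^{1/2}YP^{1/2})^2=P^{1/2}AP^{1/2}$, so $G$ is its only positive semidefinite solution. The matrix on the right-hand side of
$$G(P,A)=A^{1/2}\big(A^{1/2}PA^{1/2}\big)^{-1/2}A^{1/2}$$
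is also such a solution, which proves this identity. The map $M\mapsto M^{-1/2}$ reverses the order on positive definite matrices, so $G$ is nonincreasing in $P$. For singular $A$, apply this to $A+\eta I$ and let $\eta\to0$, using the continuity of the square root in the original definition of $G$.

(c) The assumption on the ranges gives $A^{1/2}=A^{1/2}(Z^+)^{1/2}Z^{1/2}$. By \eqref{eq:trace_norm},
$$F(P,A)\le\|A^{1/2}(Z^+)^{1/2}\|_F\,\|Z^{1/2}P^{1/2}\|_F=\sqrt{\tr(Z^+A)\tr(PZ)}\le\frac{\tr(PZ)+\tr(Z^+A)}2 .$$
For $Z=G$, part (a) gives $\tr(G^+A)=\tr(G^+GPG)=\tr(PG)=F(P,A)$, so equality holds.

(d) Let $B$ be $A^{1/2}$ with the extra row $v^\top$, so that $B^\top B=A+vv^\top$. By the triangle inequality,
$\|BP^{1/2}\|_*\le\|A^{1/2}P^{1/2}\|_*+\|P^{1/2}v\|$. Now use \eqref{eq:trace_norm}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:potential}}]
Monotonicity in $P$ is Lemma~\ref{lem:mean}(b). Let $X^*$ satisfy $X^*\succeq q_tq_t^\top$ for all $t$ and $\max_iX^*_{ii}=\gamma_2(Q)^2$. By \eqref{eq:equiv}, the range of $X^*$ contains that of $A_w$, and $\tr((X^*)^+A_w)\le\sum_tw_t$. Lemma~\ref{lem:mean}(c) with $Z=2X^*$ gives
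$$2F(P,A_w)\le2\gamma_2(Q)^2\tr P+\frac12\sum_tw_t ,$$
which is \eqref{eq:pot_upper}.

Next, $\Delta\succeq0$ by Lemma~\ref{lem:mean}(b), and $\tr(P\Delta)=F(P,A_{w'})-F(P,A_w)$ by the definition of $F$. Therefore
\begin{align}
\label{eq:increment}
\Phi(P,w')-\Phi(P,w)=2\tr(P\Delta)-\delta/2 .
\end{align}
Since $\tr(P\Delta)\ge0$, this proves \eqref{eq:pot_any}.

Finally, let $G'=G(P,A_{w'})$ and suppose that $G'\not\succeq q_tq_t^\top$. Since $w'_t>0$, we have $q_t\in\range(A_{w'})=\range(G')$, so \eqref{eq:equiv} forces $q_t^\top(G')^+q_t>1$. We apply Lemma~\ref{lem:mean}(c) with $Z=G'$, as an inequality for $A_w$ and as an equality for $A_{w'}$:
$$2F(P,A_w)\le\tr(PG')+\tr\big((G')^+A_w\big)=2F(P,A_{w'})-\delta\,q_t^\top(G')^+q_t\le2F(P,A_{w'})-\delta .$$
Thus $\tr(P\Delta)\ge\delta/2$. Together with \eqref{eq:increment}, this gives \eqref{eq:pot_violated}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:budget}}]
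At every moment $A=A_w$, where $w_t$ is $\delta_t$ times the number of updates made so far on round $t$. For a given update, let $X,A,w$ and $P=P(X)$ be the values before it. Let $X',A',w'$ and $P'=P(X')$ be the values after it, and put $\Delta=X'-X$. We have $\Delta\succeq0$, and hence $P'\succeq P$. By Lemma~\ref{lem:mean}(a), $\range(\Delta)\subseteq\range(A')$, which gives the claim about the range of $X_t$.

\emph{Domination of the target.} The relation $X\succeq G(P,A)$ holds at the start. If it holds before an update, then
\begin{align}
\label{eq:dominate}
X'=X-G(P,A)+G(P,A')\succeq G(P,A')\succeq G(P',A'),
\end{align}
where the last step uses that $G$ is nonincreasing in $P$. So it holds throughout.

\emph{Total payment.} Call an update on round $t$ \emph{final} if $X'\succeq q_tq_t^\top$. Each round has at most one final update. For any other update, \eqref{eq:dominate} shows that $G(P,A')\not\succeq q_tq_t^\top$, so \eqref{eq:pot_violated} applies. For final updates we use \eqref{eq:pot_any}. In both bounds we may replace $\Phi(P,w')$ by the larger quantity $\Phi(P',w')$, after which the bounds telescope.

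Let $\Sigma$ be the sum of the payments $\tr(P\Delta)$ up to and including the given update. The potential starts at zero and $\sum_t\delta_t\le g$, so \eqref{eq:pot_upper} yields
\begin{align}
\label{eq:payment}
\Sigma\le\Phi(P',w')+\frac12\sum_t\delta_t\le2g\tr P'+\frac g2 .
\end{align}

\emph{Total weight.} We show by induction on the updates that $\tr P\le9/4$. Initially $\tr P=1$. Suppose that the bound holds before every update up to and including the given one. Consider any of these updates, made on round $t$. The entries of $q_t$ are at most $\gamma_2(Q_t)\le\sqrt g$ in absolute value, and $P_{ii}\ge\pi_{\min}$. Lemma~\ref{lem:mean}(d) gives
$$\pi_{\min}\Delta_{ii}\le\tr(P\Delta)\le\sqrt{\delta_t\,q_t^\top Pq_t}\le\sqrt{3g\delta_t}\le g\,\pi_{\min}.$$
Hence $0\le\Delta_{ii}\le g$. By convexity, $(5/4)^\theta\le1+\theta/4$ for $\theta\in[0,1]$, so this update increases $\tr P$ by at most $\tr(P\Delta)/(4g)$. Summing over the updates and using \eqref{eq:payment}, we find that after the given update
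$$\tr P'\le1+\frac{\Sigma}{4g}\le\frac98+\frac12\tr P' .$$
This rearranges to $\tr P'\le9/4$, which completes the induction and is the inequality claimed in the lemma.

\emph{Termination.} By \eqref{eq:payment}, $\Sigma\le5g$ at all times. By \eqref{eq:pot_violated}, each non-final update in the first $t$ rounds contributes at least $\delta_t/2$ to $\Sigma$. There are thus at most $10g/\delta_t=30t^2/\pi_{\min}^2$ of them, in addition to at most $t$ final updates. In particular every round ends, and it ends with $X_t\succeq q_tq_t^\top$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:offline}}]
Let $H$ be the matrix with rows $h_{j,S}$. The sets $D_i=\U_i\setminus\U_{i+1}$ are disjoint, and
$$\one_{\U_j}=\sum_{n=0}^{\kappa-1}\one_{D_{j+n}}+\one_{\U_{j+\kappa}} .$$
Accordingly $H=H_0+\cdots+H_\kappa$, where $H_n$ has rows $\chi_{j,S}\one_{D_{j+n}}$ for $n<\kappa$, and $H_\kappa$ has rows $\chi_{j,S}\one_{\U_{j+\kappa}}$.

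Fix $n<\kappa$. Rows of $H_n$ from different levels have disjoint supports, so $H_n$ is block diagonal, apart from zero columns, with one block for each level $j$. On $D_{j+n}$, the $n$ coordinates $a_j,\ldots,a_{j+n-1}$ are constant. Up to sign, a row of block $j$ therefore depends only on $S\cap\{j+n,\ldots,j+\kappa-1\}$. There are $r2^{-n}$ such sets, so $\gamma_2(H_n)\le\sqrt{r2^{-n}}$.

On $\U_{j+\kappa}$ the function $\chi_{j,S}$ is constant. So $H_\kappa$ has at most $J$ distinct rows up to sign, and $\gamma_2(H_\kappa)\le\sqrt J\le\sqrt r$. Altogether,
$$\gamma_2(H)\le\sqrt r\left(\frac1{1-2^{-1/2}}+1\right)\le5\sqrt r .$$
Finally, $2Q^\omega$ is the sum of a matrix with rows $\pm h_{j,S}$ and a matrix with the $J$ distinct rows $\one_{\U_j}$. Hence $2\gamma_2(Q^\omega)\le5\sqrt r+\sqrt J\le6\sqrt r$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:online}}]
We first record an orthogonality relation. Let $\omega$ be uniform, and let $\Xi$ be a random variable independent of $\omega$. Let $Z_{j,S}$ be bounded random vectors in a Hilbert space such that $Z_{j,S}$ is a function of $(\Xi,\omega_{<j})$. Then
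\begin{align}
\label{eq:orthogonal}
\En\Big\|\sum_{j,S}\chi_{j,S}(\omega)Z_{j,S}\Big\|^2=\sum_{j,S}\En\|Z_{j,S}\|^2 .
\end{align}
Indeed, take $(j,S)\ne(j',S')$ with $j\le j'$, and condition on $(\Xi,\omega_{<j'})$. This fixes $\ip{Z_{j,S}}{Z_{j',S'}}$. The product $\chi_{j,S}(\omega)\chi_{j',S'}(\omega)$ contains, to the first power, a sign that has not been conditioned on. This sign is $b_{j'}(\omega)$ if $j<j'$, and it is $a_i(\omega)$ for any $i\in S\triangle S'$ if $j=j'$. So every cross term has mean zero.

Now let $\Xi$ be the internal randomness of the algorithm. Let $\ell_{j,S}$ be its output for $q^+_{j,S}$ minus its output for $q^-_{j,S}$, viewed as a finitely supported sequence. This is a function of $(\Xi,\omega_{<j})$. If $R(\omega)$ denotes column $\omega$ of the final matrix $R_m$, then
$$\ip{\ell_{j,S}}{R(\omega)}=h_{j,S}(\omega)=\chi_{j,S}(\omega).$$
In particular $\ell_{j,S}\neq0$. Put
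$$V=\sum_{j,S}\chi_{j,S}(\omega)\frac{\ell_{j,S}}{\|\ell_{j,S}\|} .$$
By \eqref{eq:orthogonal}, $\En\|V\|^2=rJ$. On the other hand, for every outcome,
$$\|V\|\,\|R_m\|_{\col}\ge\ip{V}{R(\omega)}=\sum_{j,S}\frac1{\|\ell_{j,S}\|}\ge\frac{rJ}{2\max_t\|\ell_t\|} .$$
That is, $\Cost_m\ge rJ/(2\|V\|)$. By Jensen's inequality,
$\En\,\Cost_m\ge\frac{rJ}{2}(\En\|V\|^2)^{-1/2}=\sqrt{rJ}/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mechanism}}]
Let $k=\lfloor1/(2\tau)\rfloor$, so that $1/(4\tau)\le k\le1/(2\tau)$. Let $\mathcal{X}$ be the set of datasets on $\U\times[s]$ with entries in $\{0,\ldots,8k-1\}$. Let $\alpha$ be the maximum of $\En\,\Err_{j,S}$ over $\omega\in\U$, $x\in\mathcal{X}$ and all pairs $(j,S)$. We need a lower bound on $\alpha$, and may assume it is finite.

\emph{Reconstruction.} For any real vector $x$ indexed by $\U\times[s]$, define $v_{j,S}(x)\in\reals^s$ by
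$$v_{j,S}(x)_z=\sum_{u\in\U}h_{j,S}(u)\,x_{(u,z)},\qquad z\in[s].$$
Fix $(j,S)$, and let $y_B$ be the answer to $q^+_{j,S}\otimes\one_B$ minus the answer to $q^-_{j,S}\otimes\one_B$. Let $\hat v_{j,S}$ be the minimizer of least norm of $\max_B|y_B-\sum_{z\in B}v_z|$ over $v\in\reals^s$. It is a function of the answers at level $j$. When the mechanism holds $x$, the choice $v=v_{j,S}(x)$ makes this maximum at most $2\Err_{j,S}$. So every subset sum of $\hat v_{j,S}-v_{j,S}(x)$ is at most $4\Err_{j,S}$ in absolute value. Considering the positive and the negative coordinates separately,
\begin{align}
\label{eq:reconstruct}
\|\hat v_{j,S}-v_{j,S}(x)\|_1\le8\,\Err_{j,S} .
\end{align}

\emph{The test.} Draw $\omega\in\U$, $z\in[s]$ and $x\in\mathcal{X}$ independently and uniformly, and ask the queries $Q^\omega\otimes M_s$. Let $e$ be the indicator vector of the element $(\omega,z)$. Put $\lambda=128\alpha/s$, and let $\psi$ be the projection of $\reals$ onto $[-\lambda-k,\lambda+k]$. For a reference vector $x^\circ$, define
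$$T(x^\circ)=\frac1{rJ}\sum_{j,S}\chi_{j,S}(\omega)\,\psi\Big((\hat v_{j,S})_z-v_{j,S}(x^\circ)_z\Big).$$
We compare three probabilities:
\begin{align*}
p_0&=\Prob\big(T(x)\ge k/4\big) &&\text{when the mechanism holds } x,\\
p_1&=\Prob\big(T(x)\ge k/4\big) &&\text{when the mechanism holds } x+ke,\\
p_2&=\Prob\big(T(x-ke)\ge k/4\big) &&\text{when the mechanism holds } x.
\end{align*}
Given $(\omega,z,x)$, the queries are fixed and $T(x)$ is a fixed function of the answers. Applying stability $k$ times gives $|p_1-p_0|\le k\tau\le1/2$.

Next, fix $(\omega,z)$, and let $f(x')$ be the probability that $T(x'-ke)\ge k/4$ when the mechanism holds $x'$. The conditional values of $p_1$ and $p_2$ are $\En f(x+ke)$ and $\En f(x)$. The laws of $x+ke$ and $x$ are at total variation distance $1/8$, so $|p_2-p_1|\le1/8$. Thus
\begin{align}
\label{eq:close}
p_2-p_0\le5/8 .
\end{align}

\emph{Accuracy separates $p_2$ from $p_0$.} From now on the mechanism holds $x$. Write $\xi_{j,S}=(\hat v_{j,S})_z-v_{j,S}(x)_z$. This is a function of $\omega_{<j}$ and of the variable $\Xi$ that consists of $x$, $z$ and the mechanism's internal randomness. By \eqref{eq:orthogonal}, $\En\,T(x)^2\le(\lambda+k)^2/(rJ)$, and hence
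\begin{align}
\label{eq:chebyshev}
\theta:=\Prob\big(|T(x)|\ge k/4\big)\le\frac{16(\lambda+k)^2}{k^2\,rJ} .
\end{align}

Since $z$ is independent of the queries, the dataset and the answers, \eqref{eq:reconstruct} gives $\En|\xi_{j,S}|\le8\alpha/s$. So $\Prob(|\xi_{j,S}|>\lambda)\le1/16$. By Markov's inequality, with probability at least $7/8$, at least half of the pairs $(j,S)$ have $|\xi_{j,S}|\le\lambda$. Call this event $\mathcal{E}$.

Because $v_{j,S}(e)_z=\chi_{j,S}(\omega)$, we have
$$T(x-ke)-T(x)=\frac1{rJ}\sum_{j,S}\chi_{j,S}(\omega)\Big[\psi\big(\xi_{j,S}+k\chi_{j,S}(\omega)\big)-\psi(\xi_{j,S})\Big].$$
Every summand is nonnegative, since $\psi$ is nondecreasing, and it equals $k$ when $|\xi_{j,S}|\le\lambda$. So $T(x-ke)\ge T(x)$ always, and $T(x-ke)\ge T(x)+k/2$ on $\mathcal{E}$. On $\mathcal{E}\cap\{|T(x)|<k/4\}$ we therefore have $T(x)<k/4\le T(x-ke)$. It follows that
$$p_2-p_0\ge7/8-\theta .$$

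Comparing with \eqref{eq:close} gives $\theta\ge1/4$, and then \eqref{eq:chebyshev} gives $\lambda+k\ge k\sqrt{rJ}/8$. As $\sqrt{rJ}\ge J\ge16$, this implies $\lambda\ge k\sqrt{rJ}/16$. We conclude that
$$\alpha=\frac{s\lambda}{128}\ge2^{-11}\,ks\sqrt{rJ}\ge2^{-13}\,s\sqrt{rJ}/\tau . \qedhere$$
\end{proof}

\end{document}
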